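# Reconstructible Sparsity and Iteration Complexity of Greedy Block-Sparse Tensor Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tensor block orthogonal matching pursuit (T-BOMP) with noiseless $n$-mode measurements. The measurement matrices have orthonormal blocks whose cross-Gram matrices have norm at most $\mu$. The tensor has $k$ nonzero blocks, which occupy at most $S\ge2$ block indices in each mode, and $(2S-1)\mu<1$. We give the necessary and sufficient condition on $(n,S,\mu)$ for recovering every such tensor in $k$ iterations. When it fails, we determine the worst-case reconstructible sparsity as $\mu\to0$, including its leading constant, away from explicit transition points. Its order is $\mu^{-j}$, where the integer $j$ runs through $1,2,\dots,n$ as $S\mu$ decreases. Additional iterations always complete the recovery, but they can be expensive. For every fixed $\mu$ and all large $n$, some tensor with $S=2$ requires at least $e^{cn}k$ iterations, where $c=c(\mu)>0$.

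## I. Introduction

In block-sparse tensor recovery, a tensor $\mathcal X$ with $k$ nonzero blocks is to be found from

$$\mathcal Y=\mathcal X\times_1\mathbf D_1\times_2\cdots\times_n\mathbf D_n. \tag{1}$$

Lu, Wang, Gao, Chen and Poor [1] analyze this problem for tensor generalized block orthogonal matching pursuit (T-GBOMP), which selects $s$ blocks per iteration. The case $s=1$ is T-BOMP. They also introduce the *shadow block sparsity* $k_t$, the number of blocks of $\mathbf D_t$ that the support uses.

Suppose that the blocks of each $\mathbf D_t$ are orthonormal and have cross-Gram norms at most $\mu$. In its most favorable case, the reconstructible sparsity of [1, Theorem 2] has order $\mu^{-n}$. That bound uses the coherence between blocks that differ in every mode. Under a further eigenvalue hypothesis, [1, Corollary 5 and Remarks 9–10] state that $k$ iterations suffice and that convergence improves with $n$. We ask how much of this can hold for arbitrary supports with $k_t\le S$.

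For one mode, the answer is the condition $(2k-1)\mu<1$ [2], [3], which is sharp [4]. The coherence of a Kronecker product is the largest coherence of its factors [5], so this condition gains nothing from additional modes. Tropp's cumulative coherence test [2], applied inside the product of the shadows, covers all $k$ when $(1+(S-1)\mu)^n<3/2$. Caiafa and Cichocki [6] give the sufficient condition $(S\mu)^n<2-(1+(S-1)\mu)^n$ for a different algorithm, which maintains a product support.

With a small restricted isometry constant, $O(k)$ greedy iterations suffice [7], [8]. The standard bounds on this constant for Kronecker products deteriorate with $n$ [9], [10]. Slow convergence is known for specially built coherent dictionaries [11]. We are not aware of an earlier sharp threshold in terms of $(n,S,\mu)$, or of a superlinear iteration bound under a mode-wise coherence condition.

Our contributions, all for noiseless measurements, orthonormal blocks, $S\ge2$ and $(2S-1)\mu<1$, are the following. Put $a=(S-1)\mu/(1-(S-2)\mu)$.

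1. T-BOMP is guaranteed to finish in $k$ iterations, whatever $k$ is, if and only if $(1+a)^n<2$ (**Theorem 1**).
2. Otherwise, let $j$ be the least integer with $\sum_{i=1}^j\binom ni a^i\ge1$. For fixed $j$, small $\mu$, and outside a narrow transition window, we find the smallest sparsity at which a wrong block can be selected, up to $O(\mu^{1-j})$. Away from the transitions it has order $\mu^{-j}$ (**Theorem 2** and **Corollary 2**).
3. For fixed $S$ and $\mu$, the worst-case ratio of the number of iterations to $k$ is exponential in $n$ (**Theorem 3**). The lower bound extends to T-GBOMP with lexicographic tie-breaking and $s$ up to a small exponential in $n$ (**Corollary 3**).

## II. Preliminaries

### A. Notations

The $i$th column block of $\mathbf D_t$ is $\mathbf D_{t[i]}$. For a block index $u=(u_1,\dots,u_n)$, let $\boldsymbol\Phi_u=\bigotimes_t\mathbf D_{t[u_t]}$. Then (1) reads $\mathbf y=\boldsymbol\Phi\mathbf x=\sum_u\boldsymbol\Phi_u\mathbf x_u$.

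We write $\mathbf G=\boldsymbol\Phi^{\rm H}\boldsymbol\Phi$ and $\mathbf G_t=\mathbf D_t^{\rm H}\mathbf D_t$, with blocks $\mathbf G(u,v)$ and $\mathbf G_t(i,i')$. The principal submatrix on an index set $\Xi$ is $\mathbf G_\Xi$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. For a block vector, $\|\mathbf z\|_p$ is the $\ell_p$ norm of the sequence $(\|\mathbf z_u\|)_u$. Hamming distance is denoted by $\operatorname{dist}$, and $\{y\}$ is the fractional part of $y$.

### B. Model and Useful Definitions

**Definition 1** (Admissible matrix set). The matrices $\mathbf D_1,\dots,\mathbf D_n$ are *$\mu$-admissible* if

$$\mathbf G_t(i,i)=\mathbf I,\qquad \|\mathbf G_t(i,i')\|\le\mu\quad(i\ne i').$$

In the notation of [1], the sub-coherences vanish and $d_t\mu_{\mathbf D_t}\le\mu$, where $d_t$ is the block length. It follows that $\|\mathbf G(u,v)\|\le\mu^{\operatorname{dist}(u,v)}$.

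**Definition 2** (Shadow block sparsity [1]). For a block support $\Xi$, let $\Xi_t=\{u_t:u\in\Xi\}$ and $k_t=|\Xi_t|$. We call $\Xi_1\times\cdots\times\Xi_n$ the *shadow box*.

T-BOMP starts with an empty selected set. Its residual $\mathbf r$ is the component of $\mathbf y$ orthogonal to the selected blocks. Each iteration adds an index maximizing $\|\mathbf c_u\|$, where $\mathbf c=\boldsymbol\Phi^{\rm H}\mathbf r$. We let it continue until $\mathbf r=\mathbf 0$. A *run* is any execution, with ties broken arbitrarily.

**Definition 3** (Critical sparsity). Consider all $\mu$-admissible matrix sets and all tensors with $\max_tk_t\le S$. Let $k^*=k^*(n,S,\mu)$ be the smallest block sparsity for which some run selects an index outside the support. Put $k^*=\infty$ if this never happens.

Thus $k^*-1$ is the best possible reconstructible sparsity for recovery in $k$ iterations. Throughout, we assume

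$$S\ge2,\qquad 0<(2S-1)\mu<1, \tag{2}$$

and set

$$m=S-1,\qquad \lambda=1-(m-1)\mu,\qquad a=\frac{m\mu}{\lambda},\qquad E_j=\sum_{i=1}^j\binom ni a^i .$$

Then $m\mu<1/2<\lambda\le1$, $a<1$ and $E_0=0$.

*Remark 1.* No algorithm can do without (2). If $(2S-1)\mu\ge1$, one matrix can contain the $2S$ vertices of a regular simplex. Their sum is zero, so two different tensors with $\max_t k_t\le S$ have the same measurements, as in [4].

Our examples have block length one. Replacing $\mathbf D_t$ by $\mathbf D_t\otimes\mathbf I_{d_t}$ transfers them to any block lengths.

## III. Useful Lemmas

The first lemma is a mode-wise form of the exact recovery argument of [2], [3].

**Lemma 1.** (i) Let $A$ be a set of $q\le S$ block indices of a $\mu$-admissible $\mathbf D_t$, and let $i\notin A$. The projection of $\mathbf D_{t[i]}$ onto the span of the blocks in $A$ is $\sum_{i'\in A}\mathbf D_{t[i']}\mathbf L_{i'}$, where

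$$\sum_{i'\in A}\|\mathbf L_{i'}\|\le\frac{q\mu}{1-(q-1)\mu}. \tag{3}$$

(ii) Let $A_1,\dots,A_n$ be sets of any size such that, in each mode, every block outside $A_t$ has such a coefficient sum smaller than $1$. If $\mathbf r\ne\mathbf 0$ lies in the span of the blocks indexed by $\prod_tA_t$, then every maximizer of $\|\boldsymbol\Phi_u^{\rm H}\mathbf r\|$ lies in $\prod_tA_t$.

**Corollary 1.** For $\mu$-admissible matrices and $\max_tk_t\le S$, every run stays in the shadow box and recovers $\mathcal X$ within $\prod_tk_t\le S^n$ iterations.

The next lemma determines the leading constant of $k^*$.

**Lemma 2.** Consider $j$ modes with $\mu$-admissible matrices of $m$ blocks each. If $\mathbf z$ has $\phi m^j$ nonzero blocks, then

$$\|\mathbf z\|_1^2\le(m/\lambda)^jf(\phi)\,\mathbf z^{\rm H}\mathbf G\mathbf z,\qquad f(\phi)=\frac{\phi}{1+a-a\phi}.$$

The last lemma lets us steer the algorithm. Separating scales for this purpose is a known device; see [12].

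**Lemma 3.** Let $\boldsymbol\Phi$ have independent columns, and let $\mathbf x^1,\dots,\mathbf x^q$ have disjoint supports. In a *sequential run*, T-BOMP processes $\boldsymbol\Phi\mathbf x^1$ until its residual vanishes, keeps the selected set, continues with $\boldsymbol\Phi\mathbf x^2$, and so on. For sufficiently small $\varepsilon>0$, every run on $\boldsymbol\Phi\sum_i\varepsilon^i\mathbf x^i$ is a sequential run.

*Proof of Lemmas 1–3 and Corollary 1:* See Appendix A.

## IV. Main Results

We first determine when $k$ iterations suffice, and then how many iterations can be needed otherwise.

### A. Reconstructible Sparsity

**Theorem 1.** Under (2), $k^*(n,S,\mu)=\infty$ if and only if

$$(1+a)^n=\left(\frac{1+\mu}{1-(S-2)\mu}\right)^n<2. \tag{4}$$

*Proof:* See Appendix B.

*Remark 2.* When $k_t=S$ and every mode has cross-Gram norm $\mu$, the eigenvalue bound $\underline W$ of [1, Lemma 1] on the shadow box equals $2-(1+m\mu)^n$. For $S=2$, its positivity is therefore exactly the condition for recovery in $k$ iterations. For $S>2$, the exact condition (4) is strictly stronger. As $n\to\infty$, (4) places the threshold for $nm\mu$ at $\ln2$, whereas cumulative coherence gives $\ln(3/2)$.

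If (4) fails, then $E_n\ge1$, so a unique $j\le n$ satisfies $E_{j-1}<1\le E_j$. Define

$$K=m^j\,\Psi\!\left(\frac{1-E_{j-1}}{a^j}\right),\qquad \Psi(y)=\lfloor y\rfloor+\frac{(1+a)\{y\}}{1+a\{y\}}.$$

Since $y\le\Psi(y)\le(1+a)y$,

$$(1-E_{j-1})(\lambda/\mu)^j\le K\le(1+a)(1-E_{j-1})(\lambda/\mu)^j. \tag{5}$$

**Theorem 2.** For every $j\ge1$ there is a constant $C_j$, depending only on $j$, with the following property. Assume (2), $\mu\le1/C_j$ and $E_{j-1}<1\le E_j$. Then

$$k^*\ge K-C_j\mu^{1-j}.$$

If also $E_j\ge1+C_j\mu$, then

$$k^*\le K+C_j\mu^{1-j},$$

and there is an example within this bound on which every run errs in its first iteration.

*Proof:* See Appendix C.

Taking limits in Theorems 1 and 2 and using (5) gives the following.

**Corollary 2.** (i) Fix $n\ge2$, and let $S\to\infty$ with $S\mu\to\delta\in(0,1/2)$. Put $\delta_0=1/2$, and let $\delta_j\in(0,1/2)$ solve $\sum_{i=1}^j\binom ni(\delta_j/(1-\delta_j))^i=1$. Then

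$$\tfrac1{n+1}=\delta_1>\cdots>\delta_n=1-2^{-1/n}.$$

If $\delta_j<\delta<\delta_{j-1}$, then $k^*\sim K=\Theta(\mu^{-j})$. If $\delta<\delta_n$, then eventually $k^*=\infty$.

(ii) Let $n\to\infty$ with $n(S-1)\mu\to\theta\in(0,\infty)$. Put $\theta_0=\infty$, and let $\theta_j>0$ solve $\sum_{i=0}^j\theta_j^i/i!=2$, so that $\theta_j\downarrow\ln2$. If $\theta_j<\theta<\theta_{j-1}$, then

$$k^*\sim\Big(2-\sum_{i=0}^{j-1}\frac{\theta^i}{i!}\Big)\mu^{-j}.$$

If $\theta<\ln2$, then eventually $k^*=\infty$.

*Remark 3.* In regime (i), the order $\mu^{-n}$ of [1, Theorem 2] extends to all supports with $k_t\le S$ when $\delta<\delta_{n-1}$. It cannot be extended when $\delta>\delta_{n-1}$. The worst supports surround one wrong index. They contain all other indices of the box within Hamming distance $j-1$ of it, and just enough at distance $j$.

### B. Number of Iterations

By Corollary 1, a wrong selection only delays recovery. The delay can be exponentially larger than the sparsity, even with two indices per mode and arbitrarily small coherence.

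**Theorem 3.** For every $\mu\in(0,1/3)$ there is $c>0$ such that the following holds for all sufficiently large $n$. There are $\mu$-admissible real $2\times2$ matrices $\mathbf D_1=\cdots=\mathbf D_n$ and a nonzero tensor, with sparsity $k$, on which every run of T-BOMP takes at least

$$e^{cn}k\ge k^{1+c}$$

iterations.

*Proof:* See Appendix D.

Together with Corollary 1, this shows that the worst-case ratio of iterations to sparsity is $e^{\Theta(n)}$ for every fixed pair $(S,\mu)$ satisfying (2).

**Corollary 3.** For every $\mu\in(0,1/3)$ there is $c'>0$ such that the following holds for all sufficiently large $n$ and every $s\le e^{c'n}$. For some $\mu$-admissible matrix set and some tensor with $k_t\le2$ and sparsity $k\ge s$, T-GBOMP with lexicographic tie-breaking needs at least $e^{c'n}k$ iterations.

*Proof:* See Appendix E.

*Remark 4.* Hence the eigenvalue hypothesis behind the $k$-iteration guarantee of [1, Corollary 5] cannot be replaced by bounds $S\ge2$ and $\mu>0$ that are independent of $n$. This remains so if $k$ iterations are relaxed to $k$ times a polynomial in $n$.

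## V. Numerical Illustration

The table lists the transition points of Corollary 2. They are evaluated from the formulas, without simulation. The critical sparsity has order $\mu^{-1}$ above the first point of a row, and its exponent increases by one at each finite step.

| Regime | Parameter | Transition points | $k^*=\infty$ below |
|---|---|---|---|
| $n=2$ | $S\mu$ | $0.3333,\ 0.2929$ | $0.2929$ |
| $n=3$ | $S\mu$ | $0.2500,\ 0.2087,\ 0.2063$ | $0.2063$ |
| $n\to\infty$ | $n(S-1)\mu$ | $1,\ 0.7321,\ 0.6989,\dots$ | $0.6931$ |

For example, $n=3$ and $S\mu\to2/9$ give $a\to2/7$, $j=2$ and $k^*\sim\frac{61}{34}S^2$. The condition $(2k-1)\mu<1$ certifies only about $\frac94S$ blocks.

## VI. Conclusions

For noiseless measurements and orthonormal blocks, we have found the exact condition under which shadow block sparsity alone guarantees that T-BOMP finishes in $k$ iterations. Beyond it, the reconstructible sparsity follows a staircase of integer powers of $1/\mu$. With many modes, the number of iterations can exceed $k$ by an exponential factor.

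The constant $c$ obtained in Theorem 3 is very small, and we do not determine the optimal rate. The transition windows $1\le E_j<1+C_j\mu$ and the exact reconstructible sparsity for $s>1$ also remain open.

## Appendix

### A. Proofs of Lemmas 1–3 and Corollary 1

*Lemma 1.* The Gram matrix on $A$ is positive definite because $(q-1)\mu<1$. The normal equations give

$$\max_{i'}\|\mathbf L_{i'}\|\le\mu+(q-1)\mu\max_{i'}\|\mathbf L_{i'}\|,$$

which proves (i).

For (ii), $\boldsymbol\Phi_v^{\rm H}\mathbf r$ is unchanged if each factor of $\boldsymbol\Phi_v$ is projected onto the span of $A_t$. The coefficient sums multiply. Each is $1$ if $v_t\in A_t$ and smaller than $1$ otherwise. Hence every $v$ outside the product has a correlation strictly below the positive maximum inside it. ∎

*Corollary 1.* By (2), the bound (3) is smaller than $1$. By induction, the selected indices stay in the shadow box and the residual stays in its span. No index is selected twice. The columns of the box are independent, so a zero residual means exact recovery. ∎

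*Lemma 2.* Write $\mathbf G_t=\lambda\mathbf I+\mathbf R_t$. Here $\mathbf R_t$ is the sum, over pairs $i<i'$, of the matrices

$$\begin{pmatrix}\mu\mathbf I&\mathbf G_t(i,i')\\ \mathbf G_t(i',i)&\mu\mathbf I\end{pmatrix}$$

placed in block rows and columns $i,i'$. The quadratic form of such a matrix at $(\mathbf w,\mathbf w')$ is at least $\mu(\|\mathbf w\|-\|\mathbf w'\|)^2$. In particular, $\mathbf R_t\succeq0$.

Expand $\bigotimes_t\mathbf G_t$ and discard the terms with two or more factors $\mathbf R_t$. With a sum over unordered pairs, this gives

$$\mathbf z^{\rm H}\mathbf G\mathbf z\ge\lambda^j\|\mathbf z\|_2^2+\lambda^{j-1}\mu\sum_{\operatorname{dist}(u,v)=1}(\|\mathbf z_u\|-\|\mathbf z_v\|)^2.$$

The Laplacian of the Hamming graph on $\{1,\dots,m\}^j$ is at least $m$ on the orthogonal complement of the constants. The sum is therefore at least $m(\|\mathbf z\|_2^2-\|\mathbf z\|_1^2/m^j)$. Now use $m\mu=a\lambda$ and $\|\mathbf z\|_2^2\ge\|\mathbf z\|_1^2/(\phi m^j)$. ∎

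*Lemma 3.* Fix a selected set, and let $\mathbf x^i$ be the first signal whose support it does not contain. The residual of the sum is $\varepsilon^i(\mathbf r^i+O(\varepsilon))$, where $\mathbf r^i\ne\mathbf 0$ is the residual of $\boldsymbol\Phi\mathbf x^i$. For small $\varepsilon$, every maximizer for the sum is a maximizer for $\mathbf r^i$. There are finitely many selected sets, so one $\varepsilon$ serves for all of them. ∎

### B. Proof of Theorem 1

*Sufficiency.* Consider the first wrong selection of a run. The residual is then $\mathbf r=\boldsymbol\Phi\mathbf z$ with $\mathbf z$ supported on $\Xi$. By Corollary 1, the selected index lies in the shadow box.

Enlarge each shadow to exactly $S$ indices by adjoining blocks orthogonal to all others. Label these indices $0,\dots,m$, so that the wrong index is $0=(0,\dots,0)\notin\Xi$. After scaling,

$$\|\mathbf c_0\|=\|\mathbf c\|_\infty=1. \tag{6}$$

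Let $\mathbf P_t$ be the projection of $\mathbf D_{t[0]}$ onto the span of blocks $1,\dots,m$. By Lemma 1, its coefficient sum is at most $a$. For $1\le j\le n+1$, define

$$\mathbf W_j=\sum_{T\subseteq\{1,\dots,n\},\ |T|<j}(-1)^{|T|}\bigotimes_{t\in T}\mathbf P_t\otimes\bigotimes_{t\notin T}\mathbf D_{t[0]},$$

with the factors in mode order. Truncated expansions of this kind go back to Smolyak [13]. By (6),

$$\|\mathbf W_j^{\rm H}\mathbf r\|\ge1-E_{j-1}. \tag{7}$$

The matrix $\mathbf W_{n+1}=\bigotimes_t(\mathbf D_{t[0]}-\mathbf P_t)$ is orthogonal to every block of the box except block $0$. Hence $\mathbf W_{n+1}^{\rm H}\mathbf r=\mathbf 0$, and (7) gives $E_n\ge1$. So (4) fails.

*Necessity.* In every mode, take unit vectors with

$$G_t(0,i)=\mu,\qquad G_t(i,i')=-\mu\qquad(1\le i,i'\le m,\ i\ne i'). \tag{8}$$

They exist because $m\mu<1$ makes this matrix positive definite. Here $\mathbf P_t=(\mu/\lambda)\sum_{i\ge1}\mathbf D_{t[i]}$.

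Let $|u|$ be the number of nonzero coordinates of $u$, and let $\Xi$ be the box without $0$. Choose $\mathbf x$ supported in $\Xi$ with $c_u=(-1)^{|u|-1}$ for all $u\in\Xi$. Then $\mathbf W_{n+1}^{\rm H}\boldsymbol\Phi\mathbf x=0$ gives $c_0=E_n$. If $E_n\ge1$, the wrong index $0$ is a maximizer. ∎

### C. Proof of Theorem 2

The letter $C$ denotes constants depending only on $j$, and we take $\mu\le1/100$. Put $N=(1-E_{j-1})/a^j$. The function $\Psi$ is increasing and $2$-Lipschitz, with inverse $F(y)=\lfloor y\rfloor+f(\{y\})$. If $j\ge2$, then

$$nm\mu\le na=E_1<1. \tag{9}$$

Let $T(u)=\{t:u_t\ne0\}$. The *class* $T$ consists of the $m^{|T|}$ indices with $T(u)=T$. The number of indices with $|u|<j$ is at most $C\mu^{1-j}$.

**Lower bound.** Keep the setting of (6). We may assume $k=|\Xi|\le K\le2\mu^{-j}$.

*a) We have $\|\mathbf z\|_\infty\le9$.* On the box, the Neumann series bounds the block row sums of $\mathbf G_t^{-1}$ by $(1-m\mu)^{-1}$. For $j\ge2$, (9) gives $\|\mathbf z\|_\infty\le(1-m\mu)^{-n}\le e^2$.

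For $j=1$, let $\mathbf A$ be the adjacency matrix of the distance-one graph on $\Xi$. Adjacent vertices have fewer than $m$ common neighbors, and distinct nonadjacent vertices have at most two. Thus $\mathbf A^2\le m\mathbf A+\mathbf B$ entrywise, where $\mathbf B$ is symmetric and nonnegative with row sums at most $2k$. Testing on a Perron vector gives $\|\mathbf A\|\le m+\sqrt{2k}$. Consequently,

$$\lambda_{\min}(\mathbf G_\Xi)\ge1-\mu(m+\sqrt{2k})-k\mu^2\ge1/4.$$

Since $\mathbf z^{\rm H}\mathbf G\mathbf z=\mathbf z^{\rm H}\mathbf c\le\|\mathbf z\|_1$, we get $\|\mathbf z\|_1\le4k$. Hence $\|\mathbf z\|_\infty\le1+\mu\|\mathbf z\|_1\le9$.

*b) Only indices at distance $j$ contribute to (7).* For $i\ge1$ we have $\mathbf P_t^{\rm H}\mathbf D_{t[i]}=\mathbf G_t(0,i)$, while $\|\mathbf P_t^{\rm H}\mathbf D_{t[0]}\|\le a\mu$. Split each $T$ in $\mathbf W_j$ into its $i$ elements outside $T(u)$ and its $l$ elements inside. This gives

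$$\|\mathbf W_j^{\rm H}\boldsymbol\Phi_u\|\le\mu^{|u|}\sum_{i=0}^{j-1}(na\mu)^i\,\Big|\sum_{0\le l<j-i}(-1)^l\binom{|u|}{l}\Big|.$$

For $u\ne0$, the inner sum vanishes if $|u|+i<j$. It has modulus $1$ if $i=0$ and $|u|=j$, and it is always at most $2^{|u|}$ in modulus. Terms with $i\ge1$ occur only when (9) holds.

The bound is therefore at most $C\mu^j$ for $0<|u|<j$, at most $\mu^j+C\mu^{j+1}$ for $|u|=j$, and at most $C\mu^{j+1}$ for $|u|>j$. With $X=\sum_{|u|=j}\|\mathbf z_u\|$, part a) and (7) yield

$$1-E_{j-1}\le\mu^jX+C\mu. \tag{10}$$

*c) Different classes interact weakly.* We claim that

$$\sum_{\substack{u,v\in\Xi\\ |u|=j,\ T(v)\ne T(u)}}\mu^{\operatorname{dist}(u,v)}\le C\mu k. \tag{11}$$

Let $j\ge2$. For fixed $u$, the indices $v$ that vanish somewhere on $T(u)$ contribute at most $j\mu(1+m\mu)^{n-1}\le ej\mu$. For the other pairs, $T(u)\subsetneq T(v)$. Fix $v$ and $j+1$ elements of $T(v)$. Then $u$ vanishes at one of them, so these $u$ contribute at most $e(j+1)\mu$.

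If $j=1$, a pair at distance one has $|v|=2$, because $0\notin\Xi$. Each $v$ belongs to at most two such pairs. The sum is thus at most $2k\mu+k^2\mu^2\le4k\mu$. This proves (11).

*d) Conclusion.* For $|T|=j$, let $\mathbf z_T$ be the restriction of $\mathbf z$ to class $T$, with $\phi_Tm^j$ nonzero blocks. Pair $\sum_T\mathbf z_T$ with $\mathbf c=\mathbf G\mathbf z$. By (6), a) and (11),

$$\sum_T\mathbf z_T^{\rm H}\mathbf G\mathbf z_T\le X+C\mu k.$$

Put $w=(m/\lambda)^j\sum_Tf(\phi_T)$. Lemma 2 and the Cauchy–Schwarz inequality give $X^2\le w(X+C\mu k)$, so $X\le w+C\mu k$.

The function $f$ is convex with $f(0)=0$ and $f(1)=1$. Hence $\sum_Tf(\phi_T)\le F(\sum_T\phi_T)\le F(k/m^j)$. Substituting in (10),

$$N\le F(k/m^j)+C\mu a^{-j}.$$

Apply $\Psi$ and multiply by $m^j$. Since $m/a\le1/\mu$, we obtain $K\le k+C\mu^{1-j}$.

**Upper bound.** Use the matrices (8). If $j=1$, work in only $\min\{n,\lceil2/a\rceil\}$ modes and fix the other coordinates at $0$. This preserves $K$ and the hypothesis on $E_1$. In all cases we now have $nm\mu\le3$.

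Let $y=q+m'/m\le\binom nj$, with integers $q\ge0$ and $0\le m'<m$. Let $\Xi$ consist of:

- all indices with $1\le|u|<j$;
- $q$ full classes with $|T|=j$;
- if $m'>0$, the part of one more such class in which one chosen nonzero coordinate is at most $m'$.

Obtain $\widetilde{\mathbf G}_t$ from $\mathbf G_t$ by replacing the entries $(i,0)$, $i\ge1$, with zero. Let $\widetilde{\mathbf G}=\bigotimes_t\widetilde{\mathbf G}_t$. Then $\widetilde G(u,v)=0$ unless $T(u)\subseteq T(v)$, so $\widetilde{\mathbf G}_\Xi$ is block triangular with $j$ levels. Its absolute row sums are at most $e^3$, and those of the inverses of its diagonal blocks are at most $2^j$.

By back substitution, the solution of

$$(\widetilde{\mathbf G}_\Xi\mathbf x)_u=(-1)^{|u|-1}\qquad(u\in\Xi)$$

satisfies $\|\mathbf x\|_\infty\le C$. For $u\in\Xi$, row $u$ of $\mathbf G-\widetilde{\mathbf G}$ has absolute sum at most $e^3j\mu$. Thus $\mathbf c=\mathbf G\mathbf x$ satisfies

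$$\max_{u\in\Xi}|c_u|<1+C'\mu, \tag{12}$$

where $C'$ depends only on $j$.

To compute $c_0$, put $L_u=(-1)^{|u|-1}(\mu/\lambda)^{|u|}$. In the partial class, replace one factor $\mu/\lambda$ by $\mu/(1-(m'-1)\mu)$. For $v\in\Xi$, each nonempty $T\subseteq T(v)$ contributes $(-1)^{|T|-1}\mu^{|v|}$ to $\sum_{u\in\Xi}L_u\widetilde G(u,v)$. This sum therefore equals $\mu^{|v|}=G(0,v)$. It follows that

$$c_0=\sum_{u\in\Xi}|L_u|=E_{j-1}+a^jF(y).$$

Choose the least multiple $y$ of $1/m$ with $F(y)\ge N+C'\mu a^{-j}$. For $C_j\ge C'$, the hypothesis $E_j\ge1+C_j\mu$ ensures $y\le\binom nj$. By (12), the index $0$ beats every index in $\Xi$. Finally,

$$|\Xi|\le C\mu^{1-j}+m^j\big(\Psi(N)+2C'\mu a^{-j}+1/m\big)\le K+C\mu^{1-j}.\qquad∎$$

### D. Proof of Theorem 3

Decreasing $\mu$ if necessary, assume $\mu\le1/5$. Each mode has two unit vectors with inner product $\mu$. We construct a list of signals whose sequential runs are long, and then apply Lemma 3.

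*a) Stars.* Take a group of $N$ modes, with atoms $\boldsymbol\varphi_w$ indexed by $w\in\{0,1\}^N$. Its *star* consists of the *center* $o=0$ and the $N$ *leaves* of weight one. The $i$th leaf atom is

$$\boldsymbol\varphi_i=\mu\boldsymbol\varphi_o+\sqrt{1-\mu^2}\,\boldsymbol\chi_i,$$

where $\boldsymbol\varphi_o,\boldsymbol\chi_1,\dots,\boldsymbol\chi_N$ are orthonormal. After the signs of the leaves are reversed, the inverse Gram matrix of the star is $(1-\mu^2)^{-1}$ times

$$\mathbf M=\begin{pmatrix}1+(N-1)\mu^2&\mu\mathbf 1^{\rm T}\\ \mu\mathbf 1&\mathbf I\end{pmatrix}. \tag{13}$$

An atom $w$ of weight $l\ge2$ projects onto the span of the star as $\mu^{l-1}\sum_{i\in w}\boldsymbol\varphi_i-(l-1)\mu^l\boldsymbol\varphi_o$. Its coefficient sum is smaller than $1$. By Lemma 1(ii), with groups in place of modes, a run on a signal supported in a product $\mathcal P$ of stars never leaves $\mathcal P$. We now work only in $\mathcal P$.

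Order each star as $1<\cdots<N<o$, and apply unnormalized Gram–Schmidt orthogonalization. For a leaf, the result is $\mathbf q_i=\mu\mathbf o_i+\sqrt{1-\mu^2}\boldsymbol\chi_i$, where $\mathbf o_i$ is the component of $\boldsymbol\varphi_o$ orthogonal to the earlier leaves. Its correlation with its own atom is at least $1-\mu^2$, and with any other star atom at most $\mu$ in modulus. The vector $\mathbf q_o$ is orthogonal to all leaves. So each Gram–Schmidt vector has a unique largest correlation, at its own atom.

Give $\mathcal P$ the product order and put $\mathbf q_u=\bigotimes_t\mathbf q_{u_t}$. The atoms of a down-set $\Lambda$ span the same space as $\{\mathbf q_u:u\in\Lambda\}$. If $u$ is minimal outside $\Lambda$, the signal consisting of atom $u$ has residual $\mathbf q_u$. It therefore causes exactly $u$ to be selected. We call this a *single step*.

*b) Cells.* A *cell* $Q\subseteq\mathcal P$ is obtained by freezing the coordinates of some stars and leaving the others free. Write ${\downarrow}Q$ for its down-closure. Let $\Lambda$ be a down-set containing $({\downarrow}Q)\setminus Q$. Consider a signal $\mathbf x$ supported in $Q$ and a selected set $\Lambda'$ with $\Lambda\subseteq\Lambda'\subseteq\Lambda\cup Q$.

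The residual lies in the span of $\{\mathbf q_u:u\in Q\setminus\Lambda\}$. It has the form $\mathbf r'\otimes\mathbf q$, where $\mathbf q$ is the Gram–Schmidt vector of the frozen coordinates. By a), if it is nonzero, the next selection lies in $Q$.

Moreover, $\mathbf q$ is the frozen atom plus a combination of lower atoms. Hence the coefficients of $\mathbf r'$ in the free atoms agree with $\mathbf x$ on $Q\setminus\Lambda'$. After the sign changes in (13) and a rescaling, the correlations on $Q$ satisfy

$$\mathbf c=\mathbf 0\ \text{ on }Q\cap\Lambda',\qquad \Big(\bigotimes_{\rm free}\mathbf M\Big)\mathbf c=\mathbf x\ \text{ on }Q\setminus\Lambda'. \tag{14}$$

Also, $\mathbf x^{\rm T}\mathbf c$ is a positive multiple of the squared norm of the residual.

*c) Forcing a fiber of wrong selections.* Call a star *small* if it has $N_1=\lceil\mu^{-2}\rceil$ leaves. The *large* stars have $N_2$ leaves, where $N_2$ is chosen in d).

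**Lemma 4.** Let $Q=Q_1\times Q_2$ be a cell in which $Q_1$ is a product of $2p$ free small stars and $Q_2$ of $p$ free large stars. Let $o_1,o_2$ be their all-center indices, and put $U=(Q_1\setminus\{o_1\})\times\{o_2\}$. Let $\Lambda$ be a down-set disjoint from $U$ that contains

$$({\downarrow}Q)\setminus Q\qquad\text{and}\qquad(Q_1\setminus\{o_1\})\times(Q_2\setminus\{o_2\}).$$

Then there is a list of signals with disjoint supports in $U$ whose sequential runs from $\Lambda$ all end at $\Lambda\cup Q$.

Thus the whole fiber $\{o_1\}\times Q_2$ ends up selected although none of these signals uses it, however large $N_2$ is.

*Proof.* At any time, the unselected part of $Q$ is $(V_1\times\{o_2\})\cup(\{o_1\}\times V_2)$, with $o_1\notin V_1$. Write

$$\mathbf c=\boldsymbol\alpha\otimes\mathbf e_{o_2}+\mathbf e_{o_1}\otimes\boldsymbol\beta,$$

where $\mathbf e_w$ is a coordinate vector and $\boldsymbol\alpha,\boldsymbol\beta$ are supported on $V_1,V_2$. Let $\mathbf M_1,\mathbf M_2$ be the Kronecker products of (13) on $Q_1,Q_2$. Put $\zeta=(\mathbf M_1\boldsymbol\alpha)_{o_1}/M_1(o_1,o_1)$.

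On the fiber, (14) reads

$$\mathbf M_2(\boldsymbol\beta+\zeta\mathbf e_{o_2})=\mathbf 0\quad\text{on }V_2. \tag{15}$$

So $\boldsymbol\beta$ is the $\mathbf M_2$-orthogonal projection of $-\zeta\mathbf e_{o_2}$ onto $\mathbb R^{V_2}$. Hence $(\mathbf M_2\boldsymbol\beta)_{o_2}=-\sigma\zeta M_2(o_2,o_2)$ for some $\sigma\in[0,1]$. The rest of (14) becomes

$$\mathbf M_1(\boldsymbol\alpha-\sigma\zeta\mathbf e_{o_1})=\mathbf x/M_2(o_2,o_2)\quad\text{on }V_1. \tag{16}$$

Let $\nu(w)$ count the leaf coordinates of $w\in Q_1$.

*First stage.* Use the single-atom signals at $(w,o_2)$ with $1\le\nu(w)<2p$, in order of increasing $\nu(w)$. We show that, while the signal for $w$ is processed, no index of $V'=V_1\setminus\{w\}$ is selected. Selections in the fiber are allowed. Since $\mathbf x^{\rm T}\mathbf c>0$, we may normalize $\alpha_w=1$.

In one star, put $\boldsymbol\xi_i=\mathbf e_i$ for leaves and $\boldsymbol\xi_o=\mathbf e_o-\mu\sum_i\mathbf e_i$. These vectors are $\mathbf M$-orthogonal, with squared norms $1$ and $1-\mu^2$ respectively. Their tensor products satisfy

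$$\mathbf e_{o_1}=\sum_{v\in Q_1}\mu^{\nu(v)}\boldsymbol\xi_v.$$

Both $V_1$ and $V'$ are closed under replacing centers by leaves. So $\{\boldsymbol\xi_v:v\in V'\}$ is a basis of $\mathbb R^{V'}$, and $\boldsymbol\xi_w-\mathbf e_w\in\mathbb R^{V'}$. Let $\Pi$ be the $\mathbf M_1$-orthogonal projection onto $\mathbb R^{V'}$. Equation (16) on $V'$ and the definition of $\zeta$ give

$$\boldsymbol\alpha=\boldsymbol\xi_w+\sigma\zeta\,\Pi\mathbf e_{o_1},\qquad \zeta=\frac{\mu^{\nu(w)}\|\boldsymbol\xi_w\|_{\mathbf M_1}^2}{\|\mathbf e_{o_1}\|_{\mathbf M_1}^2-\sigma\|\Pi\mathbf e_{o_1}\|_{\mathbf M_1}^2}.$$

The denominator is at least $\sum_{v\notin V'}\mu^{2\nu(v)}\|\boldsymbol\xi_v\|_{\mathbf M_1}^2$. This sum includes every $v$ obtained from $w$ by turning a subset of its leaves into centers. Those terms total $\|\boldsymbol\xi_w\|_{\mathbf M_1}^2$, because $\mu^2+(1-\mu^2)=1$. Hence $|\zeta|\le1$.

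At $v\in V'$, the entry of $\boldsymbol\xi_w$ has modulus at most $\mu$. The entry of $\Pi\mathbf e_{o_1}$ is a sum of at most $2^{\nu(v)}$ terms of modulus $\mu^{\nu(v)}$, so it is at most $2\mu$ in modulus. Therefore $|\alpha_v|\le3\mu<\alpha_w$, as required.

*Second stage.* Now $V_1$ consists of all indices with only leaf coordinates. Use the signal equal to $1$ on $V_1\times\{o_2\}$. On $V_1$, the principal submatrix of $\mathbf M_1$ is the identity and $\mathbf M_1\mathbf e_{o_1}$ is constant. By (16), $\boldsymbol\alpha$ equals a constant $\alpha\ne0$ there. Thus

$$|\zeta|=\Big(\frac{N_1\mu}{1+(N_1-1)\mu^2}\Big)^{2p}|\alpha|\ge(2\mu)^{-2p}|\alpha|.$$

In every row of (13), the entry in the center column is at least $\mu/(1+\mu)$ times the row sum. If $V_2\ne\emptyset$, any one equation of (15) therefore gives

$$\|\boldsymbol\beta\|_\infty\ge\Big(\frac{\mu}{1+\mu}\Big)^p|\zeta|\ge\frac{|\alpha|}{(4\mu(1+\mu))^p}>|\alpha|.$$

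So the fiber is exhausted before any index of $V_1$ is selected. By b), the run then stays in $Q$ until it has selected all of $V_1\times\{o_2\}$. ∎

*d) Covering almost everything by such fibers.* For a large integer $\ell$, set

$$R=48(N_1+1)^{12(N_1+1)},\qquad N_2=2R-1,\qquad p=3\ell.$$

Let $\mathcal P=\mathcal B\times\mathcal H$, where $\mathcal B$ is a product of $12(N_1+1)\ell$ small stars and $\mathcal H$ of $R\ell$ large stars. This uses $C(\mu)\ell$ modes.

Let $Z(\cdot)$ be the set of stars in which an index is at the center. Call $b\in\mathcal B$ *good* if $|Z(b)|\ge2p$. Call $(b,h)$ *typical* if $b$ is good and $|Z(h)|\le\ell$. For a uniform index, $|Z(b)|$ and $|Z(h)|$ are binomial with means $12\ell$ and $\ell/2$. By Chernoff's bounds, at most $2e^{-\ell/6}|\mathcal P|$ indices are not typical.

For each good $b$ and each $\ell$-set $A$ of large stars, choose a $p$-set $J(b,A)\supset A$, with all chosen sets distinct. This can be done greedily, because each $A$ has

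$$\binom{(R-1)\ell}{2\ell}\ge(R^2/16)^\ell=(3R)^\ell|\mathcal B|\ge\binom{R\ell}{\ell}|\mathcal B|$$

such supersets.

Process the indices $b\in\mathcal B$ in a linear extension of their order, as follows.

1. If $b$ is good, list all $h^*$ for which $Z(h^*)$ is one of the sets $J(b,A)$, again in a linear extension. For each $h^*$, form the cell $Q$ with top element $(b,h^*)$ whose free stars are $Z(h^*)$ and $2p$ members of $Z(b)$. Add the missing part of $({\downarrow}Q)\setminus Q$ by single steps, and then apply Lemma 4.
2. Whether or not $b$ is good, add all missing $(b,h)$ with $|Z(h)|<p$ by single steps.

Before each new cell, the selected set is the union of the down-closures of the earlier cells and the sets $\{(b',h):|Z(h)|<p\}$ for earlier $b'$. It is a down-set. In particular, it contains $(Q_1\setminus\{o_1\})\times(Q_2\setminus\{o_2\})$.

It contains no index with second component $h^*$. Otherwise $h^*\le h^{**}$ for the top $(b',h^{**})$ of an earlier cell. Then $Z(h^{**})=Z(h^*)$, so $b'=b$ by distinctness, which contradicts the order of the list. The added single steps lie outside $Q$. All hypotheses of Lemma 4 therefore hold.

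Next we check that no sign of a typical index appears in the signals. Let $(b',h)$ be added by a single step in item 1. If $h$ differed from $h^*$ outside $Z(h^*)$, it would lie below an earlier top. So $b'<b$, and since it was unselected, $h=h^*$. Hence all supports in item 1 have $|Z(h)|=p>\ell$.

A typical $(b,h)$ has $Z(h)\subseteq A\subset J(b,A)$ for some $A$. It lies below a top and is selected before item 2 is reached for $b$. Thus every typical index is selected, and none belongs to a support.

The supports are disjoint, since each is unselected before its signal is processed and selected afterwards. Lemma 3 gives one tensor with $k\le2e^{-\ell/6}|\mathcal P|$ on which every run takes at least $(1-2e^{-\ell/6})|\mathcal P|$ iterations.

Given $n$, take $\ell=\lfloor n/C(\mu)\rfloor$ and fix the remaining coordinates at $0$. By Corollary 1, they are never changed. The ratio of iterations to $k$ is at least $e^{\ell/6}/2-1\ge e^{cn}$ for large $n$. Since $k\le2^n$, we also have $e^{cn}\ge k^c$. ∎

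### E. Proof of Corollary 3

Take the example of Theorem 3 on $n_0=n-\lceil\log_2s\rceil$ modes, with sparsity $k_0$. Append $\lceil\log_2s\rceil$ modes whose matrices are $\mathbf I_2$. The dictionary splits into mutually orthogonal copies of the original one. Place the same signal in $s$ of them, so that $k=sk_0$.

With lexicographic tie-breaking, each iteration of T-GBOMP selects the first maximizer of the original problem in all $s$ copies. The number of iterations is thus that of one run of T-BOMP, which is at least $e^{cn_0}k/s$. For $c'=\min\{c,1\}/4$ and large $n$, we have $n_0\ge n/2$, so this is at least $e^{c'n}k$. ∎

## References

[1] L. Lu, Z. Wang, Z. Gao, S. Chen and H. V. Poor, "Block-sparse tensor recovery," arXiv:2402.02410, 2024.

[2] J. A. Tropp, "Greed is good: Algorithmic results for sparse approximation," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[3] Y. C. Eldar, P. Kuppinger and H. Bölcskei, "Block-sparse signals: Uncertainty relations and efficient recovery," *IEEE Trans. Signal Process.*, vol. 58, 2010.

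[4] T. T. Cai, L. Wang and G. Xu, "Stable recovery of sparse signals and an oracle inequality," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[5] S. Jokar and V. Mehrmann, "Sparse representation of solutions of Kronecker product systems," arXiv:0902.4587, 2009.

[6] C. F. Caiafa and A. Cichocki, "Computing sparse representations of multidimensional signals using Kronecker bases," *Neural Comput.*, vol. 25, 2013.

[7] T. Zhang, "Sparse recovery with orthogonal matching pursuit under RIP," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[8] J. Wang, S. Kwon, P. Li and B. Shim, "Recovery of sparse signals via generalized orthogonal matching pursuit: A new analysis," *IEEE Trans. Signal Process.*, vol. 64, 2016.

[9] M. F. Duarte and R. G. Baraniuk, "Kronecker compressive sensing," *IEEE Trans. Image Process.*, vol. 21, 2012.

[10] Y. He and G. Joseph, "A hierarchical view of structured sparsity in Kronecker compressive sensing," arXiv:2409.08699.

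[11] R. A. DeVore and V. N. Temlyakov, "Some remarks on greedy algorithms," *Adv. Comput. Math.*, vol. 5, 1996.

[12] C. Soussen, R. Gribonval, J. Idier and C. Herzet, "Joint $k$-step analysis of orthogonal matching pursuit and orthogonal least squares," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[13] S. A. Smolyak, "Quadrature and interpolation formulas for tensor products of certain classes of functions," *Soviet Math. Dokl.*, vol. 4, 1963.
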